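\documentclass[11pt,leqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\mathbf{#1}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Diag}{\operatorname{Diag}}

\begin{document}

\title[An Optimal Graph-Independent Regularizer for the MCP]
{An Optimal Graph-Independent Regularizer for the Maximum Clique Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regularizers of Bomze and of Hungerford and Rinaldi remove the spurious
solutions of the Motzkin--Straus program, but they turn every maximal clique
into a local maximizer. We determine which of these local maximizers can be
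avoided. Call a maximal clique 2-maximal if it cannot be enlarged by exchanging
one vertex for two. We show that if a graph-independent regularizer keeps the
maximum cliques of every graph locally optimal, then it keeps all 2-maximal
cliques locally optimal. We then construct a regularizer that attains this
bound on every graph. It is an explicit rational function of $\|\m{x}\|_2^2$
and $\|\m{x}\|_3^3$, and the points satisfying the second-order necessary
conditions of the resulting program are exactly the characteristic vectors of
the 2-maximal cliques. On almost all graphs, these are a vanishing fraction of
the maximal cliques.
\end{abstract}

\maketitle

\section{Introduction.}

Throughout, $G$ is a simple graph with vertex set $\V=\{1,\ldots,n\}$ and
adjacency matrix $\m{A}=\m{A}_G$. A nonempty set of pairwise adjacent vertices
is a \emph{clique}. The \emph{Maximum Clique Problem} (MCP) asks for a clique
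of the largest possible size $\omega(G)$. A clique $C$ is \emph{maximal} when
no vertex can be added to it. A \emph{$(1,2)$-swap} deletes one vertex of $C$
and inserts two vertices from outside $C$, so that the result is again a
clique. A maximal clique with no $(1,2)$-swap is \emph{2-maximal}. These
notions are standard in combinatorial local search \cite{ARW,KKY}. Every
maximum clique is 2-maximal.

Continuous methods for the MCP often start from the program
\begin{equation}\label{MS}
\max\ \m{x}\tr\m{A}\m{x}\quad\mbox{subject to}\quad
\m{x}\in\Delta:=\{\m{x}\in\mathbb{R}^n:\m{x}\ge\m{0},\ \m{1}\tr\m{x}=1\}.
\end{equation}
A nonempty set $S\subseteq\V$ is represented in $\Delta$ by its
\emph{characteristic vector} $\m{x}(S)$, which equals $1/|S|$ on $S$ and zero
elsewhere.

\begin{theorem}[Motzkin and Straus \cite{MS}]\label{thmMS}
Program \eqref{MS} has value $1-1/\omega(G)$, attained at $\m{x}(C)$ for each
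maximum clique $C$.
\end{theorem}

The local maximizers of \eqref{MS} were studied in \cite{PJ,GHPR,TZZZ}. Some
of them can be \emph{spurious}, that is, different from the characteristic
vector of every clique. Bomze \cite{Bomze} eliminated these by adding
$\frac12\|\m{x}\|_2^2$ to the objective. Hungerford and Rinaldi placed his
result in the general framework
\begin{equation}\label{P}
\max\ f_G(\m{x}):=\m{x}\tr\m{A}_G\m{x}+\Phi(\m{x})
\quad\mbox{subject to}\quad\m{x}\in\Delta .
\end{equation}
Here and below, a \emph{regularizer} $\Phi$ is a real function on $\Delta$
that may depend on $n$ but not on the edges of $G$.

\begin{theorem}[Hungerford and Rinaldi {\cite[Section 2]{HR}}]\label{thmHR}
Let $\Phi$ be twice continuously differentiable, and assume that on $\Delta$
\begin{itemize}
\item[(C1)] $\nabla^2\Phi$ is positive definite,
\item[(C2)] $\|\nabla^2\Phi\|_2<2$,
\item[(C3)] $\Phi$ is invariant under permutations of the coordinates.
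\end{itemize}
Then the local (resp.\ global) maximizers of \eqref{P} are exactly the
characteristic vectors of the maximal (resp.\ maximum) cliques.
\end{theorem}

This correspondence underlies recent formulations for clique relaxations
\cite{BRZ,BBR} and other combinatorial problems \cite{MEW}. It has a cost,
however. The paper \cite{HR} also exhibits a five-vertex graph with a maximal
clique that is not a local maximizer of \eqref{MS}. That clique has a
$(1,2)$-swap, and every regularizer in Theorem \ref{thmHR} makes it a local
maximizer. So regularization removes one kind of unwanted local solution and
creates another. Annealed replication \cite{BBPR} destabilizes some maximal
cliques by using $\alpha\|\m{x}\|_2^2$ with $\alpha<0$, but then maximum
cliques can lose local optimality too.

We ask how small the set of local maximizers of \eqref{P} can be made. Call
$\Phi$ \emph{faithful} if $\m{x}(C)$ is a local maximizer of \eqref{P} for
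every graph $G$ on $\V$ and every maximum clique $C$ of $G$. No continuity,
convexity or symmetry is required. Our answer has two parts.

First, under a faithful regularizer every 2-maximal clique gives a local
maximizer (Proposition \ref{propLower}). Second, nothing else has to remain.
Put
\begin{equation}\label{Phistar}
\begin{gathered}
q:=\sum_{i=1}^n x_i^2,\qquad \psi:=\sum_{i=1}^n x_i^3-q^2,\\
\Phi_*(\m{x}):=\epsilon\Big(q^2+\frac{4q^3\psi}{q^3+8\psi}\Big),
\qquad 0<\epsilon\le\frac1{400}.
\end{gathered}
\end{equation}
This function satisfies (C2) and (C3) for all $n$. For every graph, the local
maximizers of \eqref{P} with $\Phi=\Phi_*$ are exactly the characteristic
vectors of the 2-maximal cliques. All of them satisfy the second-order
sufficient conditions, and no other point satisfies the second-order necessary
conditions (Proposition \ref{propMain}). Thus $\Phi_*$ has the smallest set of
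local maximizers among all faithful regularizers, on all graphs at once.

The role of $(1,2)$-swaps in the unregularized program \eqref{MS} is implicit
in \cite{PJ,GHPR,TZZZ}, as is the fact that second-order conditions force a
complete multipartite support. Moving weight between nonadjacent vertices goes
back to \cite{MS} and is used in \cite{Bomze,HR}. We use all three ideas. The
new points are the bound for arbitrary $\Phi$, and the removal of spurious
solutions without creating any new local maximizer. In related work, Butenko,
Makovenko and Pardalos \cite{BMP} reduce the set of local maximizers by using
graph-dependent polynomials of higher degree. Sun et al.\ \cite{Sun} show that
solutions with a $(1,2)$-swap are fixed points of projected gradient ascent
for a standard box-constrained formulation.

Section \ref{secMain} proves the lower bound, extends it beyond the form
\eqref{P}, and analyzes $\Phi_*$. Section \ref{secCompare} shows why the
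familiar types of regularizer cannot replace $\Phi_*$, and measures the gain
on several families of graphs. Section \ref{secConc} contains concluding
remarks.

\medskip
{\bf Notation.}
We write $\m{e}_i$ for the $i$th unit vector, $\supp(\m{x})$ for the support
of $\m{x}$, and $x[S]:=\sum_{i\in S}x_i$. Gradients are row vectors, and
$\partial_i$ is the $i$th partial derivative. Differentiability always refers
to an open set containing $\Delta$. We write $f$ for $f_G$ when $G$ is clear.
A direction $\m{d}$ is \emph{feasible} at $\m{x}\in\Delta$ if
$\m{1}\tr\m{d}=0$ and $d_i\ge0$ for $i\notin\supp(\m{x})$. It is
\emph{critical} if also $\nabla f(\m{x})\m{d}=0$. We call $\m{x}$ a
\emph{first-order point} if $\nabla f(\m{x})\m{d}\le0$ for all feasible
$\m{d}$; the derivatives $\partial_if(\m{x})$ with $i\in\supp(\m{x})$ are then
equal. A first-order point is a \emph{second-order point} if
$\m{d}\tr\nabla^2f(\m{x})\m{d}\le0$ for all critical $\m{d}$. When $f$ is
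twice continuously differentiable, every local maximizer is a second-order
point. A second-order point at which the inequality is strict for all critical
$\m{d}\ne\m{0}$ is a strict local maximizer \cite[Chapter 12]{NW}.

\section{Optimal regularized formulation.}\label{secMain}

\subsection{The lower bound.}

We compare $G$ with a graph in which a given maximal clique $C$ is maximum.
Define $\pi:\V\to C$ by setting $\pi(c)=c$ for $c\in C$ and choosing, for each
$v\notin C$, a vertex $\pi(v)\in C$ not adjacent to $v$. Let
$V_c:=\pi^{-1}(c)$, and let $H$ be the complete multipartite graph with parts
$V_c$, $c\in C$. We call $H$ a \emph{comparison graph} for $C$. The set $C$ is
a maximum clique of $H$, and
\begin{equation}\label{AH}
\m{y}\tr\m{A}_H\m{y}=(\m{1}\tr\m{y})^2-\sum_{c\in C}y[V_c]^2
\qquad\forall\;\m{y}\in\mathbb{R}^n .
\end{equation}
Let $U$ be the set of vertices outside $C$ that have at least two
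non-neighbors in $C$, in the graph $G$. For $j\ge2$ define the clique
polynomial
\[
P_j^G(\m{x}):=\sum_{\substack{Q\text{ clique of }G\\|Q|=j}}\ \prod_{i\in Q}x_i,
\]
so that $\m{x}\tr\m{A}_G\m{x}=2P_2^G(\m{x})$.

\begin{lemma}\label{lemCompare}
Let $C$ be a 2-maximal clique of $G$ of size $k$, with comparison graph $H$.
\begin{itemize}
\item[1.] An edge of $G$ that is not an edge of $H$ has both ends outside $C$
and at least one end in $U$.
\item[2.] Let $\m{z}\ge\m{0}$ have support $C$, and let
$2\le j\le\max\{k,2\}$. Then $P_j^G(\m{x})\le P_j^H(\m{x})$ for all
$\m{x}\ge\m{0}$ sufficiently close to $\m{z}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part 1.} The ends $v,w$ of such an edge lie in one part $V_c$. Since $c$
has no neighbor in $V_c$, both lie outside $C$. If neither were in $U$, then
$(C\setminus\{c\})\cup\{v,w\}$ would be a clique, and $C$ would not be
2-maximal.

{\bf Part 2.} If $k=1$, then $U=\emptyset$, so $G$ is a subgraph of $H$ by
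Part 1. Let $k\ge2$. By Part 1, a $j$-clique of $G$ that is not a clique of
$H$ contains a vertex of $U$ and a second vertex outside $C$. Together, these
cliques contribute at most
$x[U]\,x[\V\setminus C]\,(\m{1}\tr\m{x})^{j-2}$ to $P_j^G(\m{x})$.

For each $v\in U$, choose $j-1$ vertices of $C\setminus\{\pi(v)\}$ that
include a non-neighbor of $v$. With $v$ they form a $j$-clique of $H$ that is
not a clique of $G$. Different vertices $v$ give different cliques. Hence
\[
P_j^H(\m{x})-P_j^G(\m{x})\ge
x[U]\Big(\min_{c\in C}x_c^{\,j-1}-x[\V\setminus C]\,(\m{1}\tr\m{x})^{j-2}\Big).
\]
The factor in parentheses is continuous, and it is positive at $\m{z}$.
\end{proof}

\begin{proposition}\label{propLower}
Let $\Phi$ be faithful and let $G$ be any graph on $\V$.
\begin{itemize}
\item[1.] If $C$ is 2-maximal, then $\m{x}(C)$ is a local maximizer of
\eqref{P}.
\item[2.] If $C$ is maximal and $\Phi$ is differentiable, then $\m{x}(C)$ is a
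first-order point of \eqref{P}.
\end{itemize}
\end{proposition}

\begin{proof}
Let $H$ be a comparison graph for $C$, and let $\m{z}=\m{x}(C)$. By
faithfulness, $\m{z}$ is a local maximizer of $f_H$ over $\Delta$.

{\bf Part 1.} For $\m{x}\in\Delta$ near $\m{z}$, Lemma \ref{lemCompare} gives
\[
f_G(\m{x})\le f_H(\m{x})\le f_H(\m{z})=f_G(\m{z}).
\]

{\bf Part 2.} Every entry of $\m{A}_H\m{z}$ equals $1-1/|C|$. By maximality,
$\m{A}_G\m{z}\le\m{A}_H\m{z}$, with equality on $C$. So every feasible
direction $\m{d}$ at $\m{z}$ satisfies
\begin{equation}\label{gradGH}
\nabla f_G(\m{z})\m{d}\le\nabla f_H(\m{z})\m{d}=\nabla\Phi(\m{z})\m{d}\le0 ,
\end{equation}
as required.
\end{proof}

A version of Part 1 holds on other feasible sets and for objectives that are
not sums. Let $X\subseteq\mathbb{R}^n$ be any set of nonnegative vectors, and
consider
\begin{equation}\label{PF}
\max\ F_G(\m{x}):=F\big(P_2^G(\m{x}),\ldots,P_r^G(\m{x}),\m{x}\big)
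\quad\mbox{subject to}\quad\m{x}\in X .
\end{equation}
Here $X$ and $F:\mathbb{R}^{r-1}\times X\to\mathbb{R}$ do not depend on the
edges of $G$, and $F$ is nondecreasing in each of its first $r-1$ arguments.
The case $r=2$ includes \eqref{P}. It also includes the box-constrained
programs that subtract a penalty proportional to $x_ix_j$ for each non-edge
$\{i,j\}$ from $\m{1}\tr\m{x}$.

\begin{proposition}\label{propGeneral}
Let $1\le k\le n$ and $2\le r\le\max\{k,2\}$. Suppose that for every graph $G$
on $\V$ with $\omega(G)=k$, program \eqref{PF} has a global maximizer whose
support is a maximum clique. Then there is a point $\m{z}\in X$ with
$|\supp(\m{z})|=k$ that is a local maximizer of \eqref{PF} for every graph in
which $\supp(\m{z})$ is a 2-maximal clique.
\end{proposition}

\begin{proof}
If $\supp(\m{y})$ is a clique of $G$, then $P_j^G(\m{y})$ is the $j$th
elementary symmetric polynomial of $\m{y}$. So $F_G(\m{y})$ is a number
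$\nu(\m{y})$ that does not depend on $G$. For each of the finitely many graphs
$G$ with $\omega(G)=k$, choose a global maximizer $\m{y}^G$ as in the
hypothesis. Let $\m{z}$ be one of these points with the largest value of
$\nu$.

Suppose that $\supp(\m{z})$ is 2-maximal in a graph $G$, with comparison graph
$H$. Then $\omega(H)=k$. For $\m{x}\in X$ near $\m{z}$, Lemma \ref{lemCompare}
and the monotonicity of $F$ give
\[
F_G(\m{x})\le F_H(\m{x})\le\nu(\m{y}^H)\le\nu(\m{z})=F_G(\m{z}).\qedhere
\]
\end{proof}

\begin{remark}
Under these hypotheses, any given 2-maximal $k$-clique of any graph on $\V$ is
the support of a local maximizer once the vertices are suitably numbered. If
$X$ and $F$ are invariant under permutations of the coordinates of $\m{x}$,
this holds for every numbering.
\end{remark}

\subsection{The regularization function.}

For the rest of this section, $\Phi=\Phi_*=\epsilon\,\Omega$, where $\Omega$
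is the expression in parentheses in \eqref{Phistar}. On $\Delta$ we have
$0<q\le\max_ix_i\le1$ and
\begin{equation}\label{psi}
\psi=\sum_{i=1}^nx_i(x_i-q)^2\ge0 .
\end{equation}
So $\Omega$ is smooth near $\Delta$, and $\psi$ vanishes in $\Delta$ exactly
at the characteristic vectors.

The design is as follows. The convex term $q^2$ pushes the weight of two
nonadjacent vertices onto one of them, but its gradient at $\m{x}(C)$ blocks
all $(1,2)$-swaps. The second term is close to $4\psi$ near the characteristic
vectors and cancels that gradient. Its denominator makes it level off before
it can create spurious solutions. Define
\[
\theta:=\frac{q^3}{q^3+8\psi}\in(0,1],\qquad
\gamma:=4q-16\theta^2q+3(1-\theta)^2q^2 ,
\]
and, for $i\ne j$,
\begin{equation}\label{D}
\begin{split}
D_{ij}&:=12\theta^2(x_i+x_j)+\gamma\\
&\phantom{:}=12\theta^2(x_i+x_j-q)+4(1-\theta^2)q+3(1-\theta)^2q^2 .
\end{split}
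\end{equation}

\begin{lemma}\label{lemDeriv}
The following hold on $\Delta$.
\begin{itemize}
\item[1.] $\partial_i\Omega-\partial_j\Omega=(x_i-x_j)D_{ij}$ and
$\epsilon D_{ij}<\frac12$. At every characteristic vector,
$\nabla\Omega=\m{0}$.
\item[2.] With $\kappa:=8-32\theta^2+12(1-\theta)^2q$ and
$\m{g}:=8\theta\nabla\psi\tr-6(1-\theta)q^2\m{x}$,
\begin{equation}\label{Hess}
\nabla^2\Omega=24\theta^2\Diag(\m{x})+\gamma\m{I}+\kappa\,\m{x}\m{x}\tr
-\frac{\m{g}\m{g}\tr}{q^3+8\psi}.
\end{equation}
\item[3.] $\|\nabla^2\Phi_*\|_2<\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Omega=q^2+\frac12T(q^3,8\psi)$ with $T(a,b)=ab/(a+b)$. At
$(a,b)=(q^3,8\psi)$, the gradient of $T$ is $((1-\theta)^2,\theta^2)$. Its
Hessian is the quadratic form
\[
(\dot a,\dot b)\mapsto-\frac{2\,(\theta\dot b-(1-\theta)\dot a)^2}{a+b}.
\]

{\bf Part 1.} We have $\partial_i(q^2)=4qx_i$, $\partial_i(q^3)=6q^2x_i$ and
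$\partial_i\psi=3x_i^2-4qx_i$. The chain rule gives
\[
\partial_i\Omega=12\theta^2x_i^2+\gamma x_i,
\]
and the first identity follows. Since $-12\le\gamma\le7$ and $x_i+x_j\le1$, we
get $D_{ij}\le19$. At a characteristic vector, $\theta=1$, $\gamma=-12q$ and
$x_i\in\{0,q\}$, so $\partial_i\Omega=0$.

{\bf Part 2.} Apply the chain rule again, using
\begin{gather*}
\nabla^2(q^2)=4q\m{I}+8\m{x}\m{x}\tr,\qquad
\nabla^2(q^3)=6q^2\m{I}+24q\,\m{x}\m{x}\tr,\\
\nabla^2\psi=6\Diag(\m{x})-4q\m{I}-8\m{x}\m{x}\tr .
\end{gather*}
The last term of \eqref{Hess} comes from the Hessian of $T$.

{\bf Part 3.} Since $\partial_i\psi=3x_i(x_i-q)-qx_i$, identity \eqref{psi}
gives $\|\nabla\psi\|_2\le3\sqrt\psi+q^{3/2}$. Hence
$\|\m{g}\|_2\le24\sqrt\psi+8q^{3/2}$. By the Cauchy--Schwarz inequality,
\[
\|\m{g}\|_2^2\le(72+64)(8\psi+q^3).
\]
Also $-24\le\kappa\le20$ and $\|\m{x}\|_2\le1$. So the eigenvalues of
\eqref{Hess} lie between $-12-24-136=-172$ and $24+7+20=51$. Finally,
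$172\epsilon<\frac12$.
\end{proof}

\subsection{Local and global maximizers.}

The next lemma does the work that convexity does in Theorem \ref{thmHR}. We do
not need $D_{ij}>0$ for all pairs at all points. We need it for one pair at a
first-order point, where the parts of the support have nearly equal weights.

\begin{lemma}\label{lemKey}
Let $\m{x}$ be a first-order point whose support induces a complete
multipartite graph, possibly with only one part. Suppose that some part $W$
has at least two vertices, and let $x_u\ge x_v$ be the two largest coordinates
in $W$. Then
\[
(\m{e}_u-\m{e}_v)\tr\nabla^2f(\m{x})(\m{e}_u-\m{e}_v)>0 .
\]
\end{lemma}

\begin{proof}
For $i\in\supp(\m{x})$, let $s_i$ be the total weight of the part containing
$i$. Then $\partial_if=2(1-s_i)+\epsilon\,\partial_i\Omega$. These derivatives
are equal on the support, so
\begin{equation}\label{balance}
2(s_i-s_j)=\epsilon D_{ij}(x_i-x_j)
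\qquad\forall\; i\ne j\in\supp(\m{x}).
\end{equation}
We claim that $D_{uv}>0$.

{\bf Case 1:} $x_u+x_v\ge q$. The three terms in the second line of \eqref{D}
are nonnegative. If $\theta<1$, the second is positive. If $\theta=1$, then
$\psi=0$, so $x_u=x_v=q$ and the first is positive.

{\bf Case 2:} $x_u+x_v<q$. Let $x_w$ be a largest coordinate of $\m{x}$, so
that $x_w\ge q>x_u$. By \eqref{balance} and Lemma \ref{lemDeriv}, we have
$s_w-s_u\le\frac14(x_w-x_u)$. As $s_w\ge x_w$, it follows that
\[
x[W\setminus\{u\}]=s_u-x_u\ge\tfrac34(x_w-x_u)\ge\tfrac34(q-x_u).
\]
Every $i\in W\setminus\{u\}$ satisfies $x_i\le x_v<q/2$. Keeping only these
terms in \eqref{psi} gives $\psi\ge\frac3{16}q^2(q-x_u)$. Therefore
\[
\frac{1-\theta^2}{\theta^2}=\Big(1+\frac{8\psi}{q^3}\Big)^2-1
\ge\frac{16\psi}{q^3}\ge\frac{3(q-x_u)}{q}.
\]
Substituting in \eqref{D}, we obtain
\[
D_{uv}\ge12\theta^2(x_u+x_v-q)+12\theta^2(q-x_u)=12\theta^2x_v>0 .
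\]

This proves the claim. Since $s_u=s_v$, equation \eqref{balance} now forces
$x_u=x_v$. For $\m{d}=\m{e}_u-\m{e}_v$ we then have
$\m{x}\tr\m{d}=\m{g}\tr\m{d}=0$. Also $\m{d}\tr\m{A}\m{d}=0$, because $u$ and
$v$ are not adjacent. By \eqref{Hess},
\[
\m{d}\tr\nabla^2f(\m{x})\m{d}=2\epsilon(24\theta^2x_u+\gamma)
=2\epsilon D_{uv}>0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{propMain}
Let $\Phi=\Phi_*$. For every graph $G$ and every $\m{x}\in\Delta$, the
following are equivalent.
\begin{itemize}
\item[(a)] $\m{x}=\m{x}(C)$ for a 2-maximal clique $C$.
\item[(b)] $\m{x}$ is a first-order point, and
$\m{d}\tr\nabla^2f(\m{x})\m{d}<0$ for every critical $\m{d}\ne\m{0}$.
\item[(c)] $\m{x}$ is a local maximizer of \eqref{P}.
\item[(d)] $\m{x}$ is a second-order point of \eqref{P}.
\end{itemize}
In particular, all local maximizers are strict.
\end{proposition}

\begin{proof}
The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are the standard
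optimality conditions. For the other two we need the gradient at the
characteristic vector of a clique $C$ of size $k$. For $v\notin C$, let $m_v$
be the number of non-neighbors of $v$ in $C$. Since
$\nabla\Phi_*(\m{x}(C))=\m{0}$, every feasible direction at $\m{x}(C)$
satisfies
\begin{equation}\label{gradC}
\nabla f(\m{x}(C))\m{d}=-\frac2k\sum_{v\notin C}(m_v-1)d_v .
\end{equation}

{\bf (d) $\Rightarrow$ (a).}
Suppose that $i$ and $j$ are adjacent and that a third vertex $l$ is adjacent
to neither. For $\m{d}=\m{e}_i+\m{e}_j-2\m{e}_l$ we have
$\m{d}\tr\m{A}\m{d}=2$ and $\|\m{d}\|_2^2=6$. Part 3 of Lemma \ref{lemDeriv}
gives
\begin{equation}\label{triple}
\m{d}\tr\nabla^2f(\m{x})\m{d}\ge4-3>0 .
\end{equation}
So no such direction is critical at $\m{x}$.

Every direction with zero sum and support in $\supp(\m{x})$ is critical. Hence
$\supp(\m{x})$ contains no triple of this kind. Being equal or nonadjacent is
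therefore an equivalence relation on $\supp(\m{x})$, and the support induces a
complete multipartite graph. By Lemma \ref{lemKey}, every part is a single
vertex. Thus $C:=\supp(\m{x})$ is a clique. Equation \eqref{balance} holds
with $s_i=x_i$, and $\epsilon D_{ij}<2$, so $\m{x}=\m{x}(C)$.

By \eqref{gradC}, we have $m_v\ge1$ for all $v\notin C$. So $C$ is maximal.
Suppose that a $(1,2)$-swap deletes $l$ and inserts $i$ and $j$. Then $l$ is
the unique non-neighbor in $C$ of both $i$ and $j$. By \eqref{gradC}, the
direction $\m{e}_i+\m{e}_j-2\m{e}_l$ is critical, which contradicts
\eqref{triple}. Hence $C$ is 2-maximal.

{\bf (a) $\Rightarrow$ (b).}
Take a comparison graph $H$ for $C$, and the set $U$, as before. By
\eqref{gradC}, $\m{x}$ is a first-order point and every critical direction
$\m{d}$ vanishes on $U$. For such a $\m{d}$, set
\[
\sigma_c:=d[V_c],\qquad \beta_c:=\sigma_c-d_c\ge0,\qquad
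\beta:=\sum_{c\in C}\beta_c .
\]
By Part 1 of Lemma \ref{lemCompare}, every edge of $G$ within $\V\setminus U$
belongs to $H$. An edge of $H$ within $\V\setminus U$ that is missing from $G$
has both ends outside $C$, where $\m{d}$ is nonnegative. So \eqref{AH} gives
\[
\m{d}\tr\m{A}_G\m{d}\le\m{d}\tr\m{A}_H\m{d}=-\sum_{c\in C}\sigma_c^2 .
\]
At $\m{x}=\m{x}(C)$ we have $\theta=1$, $\gamma=-12q$, $\kappa=-24$,
$\m{g}=-8q\m{x}$ and $\m{x}\tr\m{d}=-q\beta$. Drop the nonpositive terms of
\eqref{Hess} that come from $\kappa$ and from the coordinates outside $C$.
Using $d_c^2\le2\sigma_c^2+2\beta_c^2$ and $\sum_c\beta_c^2\le\beta^2$, we
find
\[
\m{d}\tr\nabla^2\Omega(\m{x})\m{d}\le12q\sum_{c\in C}d_c^2-64q\beta^2
\le24q\sum_{c\in C}\sigma_c^2-40q\beta^2 .
\]
Consequently,
\[
\m{d}\tr\nabla^2f(\m{x})\m{d}\le
-(2-24\epsilon q)\sum_{c\in C}\sigma_c^2-40\epsilon q\beta^2 .
\]
The right side is negative unless $\beta$ and all $\sigma_c$ vanish, in which
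case $\m{d}=\m{0}$.
\end{proof}

\begin{corollary}\label{corOpt}
Let $G$ be any graph. With $\Phi=\Phi_*$, the global maximizers of \eqref{P}
are exactly the characteristic vectors of the maximum cliques. In particular,
$\Phi_*$ is faithful. Each local maximizer for $\Phi_*$ is a local maximizer
for every faithful regularizer.
\end{corollary}

\begin{proof}
A global maximizer exists. By Proposition \ref{propMain}, each one has the
form $\m{x}(C)$ for a clique $C$. The value
$f(\m{x}(C))=1-1/|C|+\epsilon/|C|^2$ depends only on $|C|$ and increases
strictly with it. This proves the first two statements. The third combines
Propositions \ref{propLower} and \ref{propMain}.
\end{proof}

\begin{remark}
The proof of Proposition \ref{propMain} gives an explicit way to leave any
first-order point that is not a local maximizer. Some critical direction of
the form $\m{e}_i-\m{e}_j$ or $\m{e}_i+\m{e}_j-2\m{e}_l$ has positive
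curvature there. By Part 2 of Proposition \ref{propLower}, the first-order
conditions alone cannot exclude a maximal clique, whichever differentiable
faithful regularizer is used.
\end{remark}

\section{Comparison with known regularizers.}\label{secCompare}

\subsection{Classes of regularization functions.}

The regularizers tested in \cite{HR} are convex and separable. We show that a
regularizer of either type cannot replace $\Phi_*$, under the assumptions
stated below.

\begin{lemma}\label{lemMargin}
Let $\Phi$ be faithful and continuously differentiable. Let $C$ be a maximal
clique of $G$ such that $\m{x}(C)$ is not a local maximizer of \eqref{P}. Then
$\nabla\Phi(\m{x}(C))(\m{e}_v-\m{e}_{\pi(v)})=0$ for some $v\notin C$.
\end{lemma}

\begin{proof}
Put $\m{z}=\m{x}(C)$ and $\m{d}^v=\m{e}_v-\m{e}_{\pi(v)}$, and let $H$ be the
comparison graph. Suppose that the conclusion fails. Then \eqref{gradGH} gives
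$\nabla f_G(\m{z})\m{d}^v<0$ for all $v\notin C$. These inequalities persist
in a ball around $\m{z}$.

For $\m{x}\in\Delta$ near $\m{z}$, the point
$\m{y}=\sum_{c\in C}x[V_c]\m{e}_c$ is also near $\m{z}$, and
$\m{x}-\m{y}=\sum_{v\notin C}x_v\m{d}^v$. The mean value theorem gives
$f_G(\m{x})\le f_G(\m{y})$. As $\m{y}$ is supported in $C$, faithfulness gives
\[
f_G(\m{y})=f_H(\m{y})\le f_H(\m{z})=f_G(\m{z}).
\]
So $\m{z}$ is a local maximizer, contrary to the hypothesis.
\end{proof}

It follows that, among continuously differentiable convex regularizers, the
conclusion of Theorem \ref{thmHR} cannot be improved, even if (C2) and (C3)
are dropped.

\begin{proposition}\label{propConvex}
Let $\Phi$ be faithful, continuously differentiable and convex on $\Delta$.
Suppose that \eqref{P} has no spurious local maximizer for any graph on $\V$.
Then every maximal clique of every graph on $\V$ gives a local maximizer.
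\end{proposition}

\begin{proof}
Otherwise, Lemma \ref{lemMargin} yields $\m{z}=\m{x}(C)$ and $v\notin C$ with
$\nabla\Phi(\m{z})\m{d}^v=0$. By \eqref{AH}, the form $\m{x}\tr\m{A}_H\m{x}$
is constant along $\m{z}+t\m{d}^v$. Convexity then gives
$f_H(\m{z}+t\m{d}^v)\ge f_H(\m{z})$ for small $t>0$. Since $\m{z}$ is a local
maximizer of $f_H$, so are these nearby points. Their supports contain $v$ and
$\pi(v)$, which are not adjacent in $H$. They are therefore spurious, a
contradiction.
\end{proof}

Call a twice continuously differentiable $\Phi$ \emph{sharp} if (a), (c) and
(d) of Proposition \ref{propMain} are equivalent for every graph on $\V$.
Thus $\Phi_*$ is sharp for all $n$, and every sharp regularizer is faithful.
Recall that a differentiable $\Phi$ satisfying (C3) is \emph{Schur-convex} if
$(x_i-x_j)(\partial_i\Phi-\partial_j\Phi)\ge0$ on $\Delta$. This class
contains the convex functions satisfying (C3). It also contains all
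differentiable nondecreasing functions of $\|\m{x}\|_2^2$.

\begin{proposition}\label{propClasses}
\mbox{}
\begin{itemize}
\item[1.] If $n\ge6$, no Schur-convex regularizer is sharp.
\item[2.] There is no twice continuously differentiable $\phi$ with
$|\phi''|<2$ on $[0,1]$ such that $\sum_{i=1}^n\phi(x_i)$ is sharp for all
$n$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Phi$ be sharp and satisfy (C3), and let $1\le|S|\le n-2$. Make $S$ a
clique and fix $l\in S$. Join two further vertices to each other and to
$S\setminus\{l\}$, and leave all other vertices isolated. Then $S$ is maximal
but not 2-maximal. By Lemma \ref{lemMargin} and (C3),
\begin{equation}\label{flat}
\nabla\Phi(\m{x}(S))(\m{e}_i-\m{e}_j)=0
\qquad\forall\; i\in S,\ j\notin S .
\end{equation}

{\bf Part 1.} Suppose that $\Phi$ is also Schur-convex, and let
$S=\{1,2,3,4\}$. For $i\in S$, the function
$\nabla\Phi(\m{x})(\m{e}_i-\m{e}_5)$ is nonnegative on the points of $\Delta$
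with support $S$. It vanishes at $\m{x}(S)$, so it has a minimum there. Thus
$(\m{e}_i-\m{e}_5)\tr\nabla^2\Phi(\m{x}(S))\m{d}=0$ for every $\m{d}$ with
zero sum and support in $S$. Multiplying by $d_i$ and summing over $i\in S$
gives $\m{d}\tr\nabla^2\Phi(\m{x}(S))\m{d}=0$.

Let $G$ consist of the cycle $1,2,3,4$ and isolated vertices. By \eqref{flat},
$\m{x}(S)$ is a first-order point, and its critical directions are exactly the
vectors $\m{d}$ above. They satisfy
$\m{d}\tr\m{A}\m{d}=-2(d_1+d_3)^2\le0$. So $\m{x}(S)$ is a second-order point,
although $S$ is not a clique.

{\bf Part 2.} Suppose that such a $\phi$ exists. By \eqref{flat},
$\phi'(1/k)=\phi'(0)$ for all $k\ge1$. For the edgeless graph on $k\ge2$
vertices, the barycenter is a first-order point that must not be a
second-order point. Hence $\phi''(1/k)>0$.

Now take the path with edges $\{1,3\}$ and $\{2,3\}$. In the variables
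$s=x_1+x_2$ and $\delta=x_1-x_2$, the objective is
\[
h(s,\delta)=2s(1-s)+\phi\Big(\frac{s+\delta}2\Big)
+\phi\Big(\frac{s-\delta}2\Big)+\phi(1-s),
\]
and $h_{ss}<-4+1+2<0$. The points $(s,\delta)=(\frac12,0)$ and
$(\frac12,\frac16)$ correspond to $\m{x}=(\frac14,\frac14,\frac12)$ and
$(\frac13,\frac16,\frac12)$. At both, $h_s=h_\delta=0$ and
$h_{\delta\delta}>0$. So each maximizes $h$ for its own value of $\delta$, and
each is improved by any small change of $\delta$.

The maximum of $h$ over the feasible points with $0\le\delta\le\frac16$ is
therefore attained where $0<\delta<\frac16$. This gives a local maximizer of
\eqref{P}. It is spurious, since characteristic vectors have
$\delta\in\{0,\pm\frac12,\pm1\}$.
\end{proof}

\subsection{Families of graphs.}

The \emph{join} of several graphs is their disjoint union together with all
edges between different members. Its maximal cliques are obtained by choosing
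one maximal clique in each member. The following examples show both the
possible gain and its limits.

\begin{itemize}
\item Take the join of $m$ copies of the graph consisting of one edge and
three isolated vertices, so that $n=5m$. Every regularizer in Theorem
\ref{thmHR} gives $4^{m}$ local maximizers. With $\Phi_*$ there is only one,
since in each copy an isolated vertex can be swapped for the edge.
\item Take the disjoint union of $K_2$ and $K_{n-2}$, with $n\ge5$. Under
every faithful regularizer, the component $K_2$ gives a local maximizer,
although $\omega(G)=n-2$.
\item Take the join of the disjoint union $K_2\cup K_3$ with $m$ edgeless
graphs on three vertices, so that $n=3m+5$. It has $3^m$ cliques that are
2-maximal but not maximum, and every faithful regularizer keeps them all. This
is within a constant factor of $3^{n/3}$, the upper bound on the number of
maximal cliques in any graph \cite{MM}.
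\end{itemize}

Our last result shows that, on a typical graph, $\Phi_*$ removes almost all
the local maximizers in Theorem \ref{thmHR}.

\begin{proposition}\label{propRandom}
Let $G$ be chosen uniformly among the graphs on $\V$. As $n\to\infty$, the
fraction of its maximal cliques that are 2-maximal tends to zero in
probability.
\end{proposition}

\begin{proof}
Let $L=\log_2n$, and let $\ell$ be the integer with
$L^{-1/8}\le n2^{-\ell}<2L^{-1/8}$. Then $\ell=L+O(\log L)$. The expected
number of $k$-cliques is $\mu_k=\binom nk2^{-\binom k2}$, and
\begin{equation}\label{ratio}
\frac{\mu_{k+1}}{\mu_k}=\frac{(n-k)2^{-k}}{k+1}.
\end{equation}
Group the pairs of $\ell$-sets by the size $j$ of their intersection. The
variance of the number of $\ell$-cliques, divided by $\mu_\ell^2$, is then at
most
\[
\sum_{j=2}^{\ell}\Big(\frac{\ell^2}{n}\Big)^j2^{\binom j2}
\le\sum_{j=2}^{\ell}\Big(\frac{\ell^22^{\ell/2}}{n}\Big)^j=o(1).
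\]
The expected number of $\ell$-cliques that are not maximal is at most
$n2^{-\ell}\mu_\ell=o(\mu_\ell)$. So, with probability tending to one, $G$ has
at least $\mu_\ell/2$ maximal cliques. By Markov's inequality, it suffices to
show that the expected number of 2-maximal cliques is $o(\mu_\ell)$.

By \eqref{ratio}, $\sum_{k>\ell}\mu_k=o(\mu_\ell)$. For large $n$, the
quotient $\mu_k/\mu_{k+1}$ is at most $1$ when $k\le L-2\log_2L$, and at most
$L^2$ when $k<\ell$. Hence
\begin{equation}\label{muk}
\mu_k\le\mu_\ell\exp\big(O(\log^2L)\big)\qquad\forall\;k\le\ell .
\end{equation}
Condition on a fixed set $C$ of size $k\le\ell$ being a clique. If $k<L/2$,
then $C$ is maximal with probability $(1-2^{-k})^{n-k}\le e^{-\sqrt n/2}$.

Suppose that $k\ge L/2$. Say that $v\notin C$ has \emph{type} $c$ if $c$ is
its only non-neighbor in $C$. Each type has probability
$2^{-k}\ge L^{-1/8}/n$. Split $\V\setminus C$ into two groups of at least
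$n/3$ vertices, and reveal the types in the first group one at a time. While
fewer than $k/2$ types have appeared, a new one appears with probability at
least $L^{7/8}/(4n)$. By comparison with a binomial variable and Chernoff's
bound, at least $L^{7/8}/24$ types appear, except with probability at most
$\exp(-L^{7/8}/96)$.

When that many appear, fix one representative of each. Independently, each
vertex of the second group has one of these types and is adjacent to its
representative with probability at least $L^{3/4}/(48n)$. Any such vertex
yields a $(1,2)$-swap. So $C$ is 2-maximal with probability at most
$2\exp(-L^{3/4}/144)$.

For large $n$ this bound covers $k<L/2$ as well. Multiplying it by \eqref{muk}
and summing over $k\le\ell$ gives $o(\mu_\ell)$.
\end{proof}

\section{Conclusions.}\label{secConc}

Among graph-independent regularizers that keep maximum cliques locally
optimal, the 2-maximal cliques are the exact limit of what can be achieved.
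None of them can be removed, and the rational function \eqref{Phistar} removes
every other local maximizer and every other second-order point. Of the three
conditions of Hungerford and Rinaldi, only convexity has to be given up.

These results describe the set of local solutions. We make no claim about
running times or about the cliques that a particular solver will find, and we
have not optimized the constant $1/400$. The lower bound does not cover
formulations outside the class \eqref{PF}, such as those with auxiliary
variables. We leave open whether a polynomial of degree independent of $n$ can
replace $\Phi_*$.

\end{document}
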